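# Extremism Is the Rule: Volume Analysis of Multiplicative Weights at Every Step-Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheung and Piliouras showed that Multiplicative Weights Updates (MWU) exhibits *extremism* in generic zero-sum games: for a very small step-size, a dense set of starting points leads both players close to pure strategies infinitely often. We show that this is the normal state of the dynamic. For every zero-sum game with no ties within a row or a column, and for every constant step-size, we prove the following.

1. **Almost all the time.** Unless the starting point lies in an exceptional set, the fraction of rounds in which both players are $\delta$-close to pure strategies tends to one at a polynomial rate, for all $\delta>0$ simultaneously.
2. **Codimension two.** The exceptional set has Hausdorff codimension at least two. This is optimal on an open set of games of each size.
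3. **The exact count.** If there is no pure equilibrium and $\delta$ is small, then from almost every starting point the number of remaining rounds has the same order as the players' total regret. In generic games, the exceptions again have codimension at least two.

The main new ingredient is that MWU cannot create much volume by stretching a single direction.

## 1 Introduction

When both players of a zero-sum game use MWU, their average strategies approximate a Nash equilibrium [10]. Their actual strategies behave very differently. Bailey and Piliouras [3] and Cheung [5] showed that they move away from a fully mixed equilibrium and approach the boundary of the strategy space. These results leave open where on the boundary the players spend their time.

Cheung and Piliouras studied this question by *volume analysis*. They first showed that MWU expands volume in the space of cumulative payoffs [6]. They then derived their extremism theorem [7, Theorems 9 and 10]: from a dense set of starting points, the dynamic repeatedly reaches profiles where each player puts probability at least $1-\delta$ on one strategy. Their theorem assumes that

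- (A) no $2\times2$ submatrix of the payoff matrix has the form $a_j+b_k$, and
- (B) no row or column contains two equal entries.

It also needs the step-size $\epsilon$ to be below a high power of $\delta$. Rock-Paper-Scissors violates (A) and is treated separately, for $\epsilon<\delta^{22}/(34\times10^6)$. Thus, for a fixed step-size, the theorem does not give arbitrarily close approaches to pure profiles. Nor does it bound the measure of the good starting points or the frequency of the visits.

Later, Cheung, Piliouras and Tao [8] related volume expansion to the growth of differential entropy. Concentration on pure profiles was shown for *stochastic* dynamics: by Bailey, Nagarajan and Piliouras [2] for MWU with sampled actions, and by Engel and Piliouras [9] for a noisy replicator equation. Those arguments rely on the noise. Deterministic MWU has trajectories that stay mixed forever, and one must determine how rare they are. To our knowledge, [7] is the strongest earlier extremism result for deterministic MWU in games of general size.

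**Our Contributions and Roadmap.** For an $n\times m$ game, the space of mixed profiles has dimension $d=n+m-2$. The table compares our main result, Theorem 10, with [7].

| | Extremism in [7] | This paper |
|---|---|---|
| Games | (A) and (B) | (B) |
| Step-size | below a high power of $\delta$ | arbitrary |
| Threshold $\delta$ | fixed before the step-size | all thresholds at once |
| Starting points | a dense set | all but a set of dimension $\le d-2$ (optimal) |
| Extremal rounds | infinitely many | a fraction $1-T^{-\Omega(1/d)}$ of the first $T$ |

Section 2 gives the background. Section 3 contains the volume analysis, and Section 4 derives extremism from it. Section 5 shows that the dimension $d-2$ is attained. The proofs of two technical lemmas are in the appendix.

**Extremism (Section 4).** Let $\mathrm{Mix}_\delta(T)$ count the rounds before $T$ in which some player has no strategy of probability at least $1-\delta$. In a generic game without a pure equilibrium, for small $\delta$ and outside a set of codimension two, we prove
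$$\Omega(\sqrt T)\ \le\ \mathrm{Mix}_\delta(T)\ =\ \Theta(\text{total regret up to }T)\ \le\ O(T^{1-1/d}).$$
This includes Rock-Paper-Scissors.

The proof splits the variance of the payoff into two parts. The first drives the growth of the energy function used in [3, 4, 5, 12]. We bound it by adapting the induction of Robinson [14] and Shapiro [15] for fictitious play. The second drives the growth of volume.

**Unavoidability (Section 3).** In [6, 7], exponential volume growth is compared with the polynomial size of the reachable region, to show that some trajectory leaves any region where volume expands. We apply this comparison to individual trajectories. Almost every trajectory then spends only $O(\ln T)$ of its first $T$ rounds in such a region.

A dimension bound needs more than the determinant of the Jacobian. We show that, up to subexponential factors, MWU contracts no direction and stretches none by more than the *square root* of the volume factor. Fast volume growth therefore requires two expanding directions. The starting points where this happens are nearly critical values, of corank two, of the backward dynamic. Yomdin's quantitative Sard theorem [16] bounds the size of such sets.

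## 2 Preliminary

### 2.1 Games

We consider a zero-sum game $(A,-A)$ with $A\in[-1,1]^{n\times m}$ and $n,m\ge2$. Put $N=n+m$ and $d=N-2$. A mixed profile is a point $w=(x,y)$ of the *primal space* $\Delta=\Delta^n\times\Delta^m\subset\mathbb R^N$. In $w_i$, the index ranges over the strategies of both players. A *rest point* is a profile at which, for each player, all strategies in use earn the same expected payoff.

**Definition 1.** The game is *tie-free* if it satisfies (B). In that case $\alpha>0$ denotes the smallest gap between two entries of one row or one column. The game is *regular* if, at every rest point, no unused strategy earns the same payoff as the strategies its owner uses.

Pure profiles are rest points, so regular games are tie-free. The regular games contain an open dense set of full measure, and Rock-Paper-Scissors is regular (Appendix A).

Draw $j\sim x$ and $k\sim y$ independently, and let $V(w)\le1$ be the variance of $A_{jk}$. The standard two-way decomposition of variance gives
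$$V(w)=W(w)+C(w),\tag{1}$$
where
$$W(w)=\mathrm{Var}_{j\sim x}[Ay]_j+\mathrm{Var}_{k\sim y}[A^{\mathsf T}x]_k,$$
$$C(w)=\sum_{j,k}x_jy_k\big(A_{jk}-[Ay]_j-[A^{\mathsf T}x]_k+x^{\mathsf T}Ay\big)^2.$$
The function $C$ is the volume coefficient of [6, 7]. The zeros of $W$ are the rest points.

### 2.2 MWU in Dual and Primal Spaces

For a point $z=(p,q)$ of the *dual space* $\mathbb R^N$, let
$$H(z)=\ln\sum_je^{p_j}+\ln\sum_ke^{q_k},\qquad \mathsf G(z)=\nabla H(z)\in\mathrm{int}(\Delta),\qquad \mathbf\Omega=\begin{bmatrix}0&A\\-A^{\mathsf T}&0\end{bmatrix}.$$
MWU with step-size $\epsilon>0$ is the iteration
$$z^{t+1}=F(z^t),\qquad F(z)=z+\epsilon\,\mathbf\Omega\,\mathsf G(z),\qquad w^t=(x^t,y^t)=\mathsf G(z^t).$$
In the primal space, it multiplies each $w_i$ by $e^{\epsilon[\mathbf\Omega w]_i}$ and renormalizes each player's vector. This primal map $P$ extends smoothly to a neighbourhood of $\Delta$ in its affine hull. Its fixed points in $\Delta$ are the rest points. Since payoffs lie in $[-1,1]$,
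$$\|z^{t+1}-z^t\|_\infty\le\epsilon,\qquad e^{-2\epsilon}\le w_i^{t+1}/w_i^t\le e^{2\epsilon}.\tag{2}$$

The map $z\mapsto(\mathsf G(z),p_n,q_m)$ is a diffeomorphism from $\mathbb R^N$ onto $\mathrm{int}(\Delta)\times\mathbb R^2$. Hence $Z\subset\mathrm{int}(\Delta)$ has measure zero if $\mathsf G^{-1}(Z)$ does. For nonempty $Z$, the product inequality for Hausdorff dimension [13, Chapter 8] gives
$$\dim_H\mathsf G^{-1}(Z)\ge\dim_HZ+2.\tag{3}$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $T\ge2$. Constants may depend on $A$ and $\epsilon$. We call a bound *uniform* if its constant does not depend on the starting point.

### 2.3 Energy and Regret

For $w\in\Delta$, let $\Sigma(w)$ be the block-diagonal matrix with blocks $\mathrm{diag}(x)-xx^{\mathsf T}$ and $\mathrm{diag}(y)-yy^{\mathsf T}$. Then $\nabla^2H(z)=\Sigma(\mathsf G(z))$. Define a seminorm by
$$|v|_w^2=v^{\mathsf T}\Sigma(w)v=\min_c\sum_iw_i(v_i-c_i)^2\le\|v\|^2,\tag{4}$$
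where $c$ ranges over the vectors that are constant on each player's coordinates. Note that $W(w)=|\mathbf\Omega w|_w^2$. We also use the identity
$$H(z)=\langle u,z\rangle-\sum_iu_i\ln\mathsf G_i(z)\qquad(u\in\Delta).\tag{5}$$

Write $g_t=H(z^{t+1})-H(z^t)$ for the *energy gain* in round $t$, and $E_T=\sum_{t<T}g_t$. The sum of the two players' regrets is
$$\mathrm{Reg}(T)=\max_j\sum_{t<T}[Ay^t]_j-\min_k\sum_{t<T}[A^{\mathsf T}x^t]_k.$$
Since $H(z)$ is within $\ln(nm)$ of $\max_jp_j+\max_kq_k$, each trajectory satisfies
$$E_T=\epsilon\,\mathrm{Reg}(T)+O(1).\tag{6}$$

**Lemma 2.** *For every zero-sum game and every $\epsilon>0$:*

1. $\frac12\epsilon^2e^{-2\epsilon}W(w^t)\le g_t\le\frac12\epsilon^2e^{2\epsilon}W(w^t)$.
2. *$E_T=O(T^{1-1/d})$ uniformly.*

Part 1 is the familiar energy increase of [3, 5]. Part 2 is the Robinson–Shapiro bound, carried over to MWU. Both are proved in Appendix A.

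### 2.4 Jacobian and Volume

We have $DF(z)=M(\mathsf G(z))$, where $M(w)=I+\epsilon\mathbf\Omega\Sigma(w)$. Injectivity and volume expansion were proved in [6] for small step-sizes. The next lemma holds for all step-sizes, and its second part is the source of codimension two.

**Lemma 3.** *For every $\epsilon>0$, $w\in\Delta$ and $v\in\mathbb R^N$:*

1. $\det M(w)\ge1+\epsilon^2C(w)$.
2. $|v|_w\le|M(w)v|_w\le\sqrt{\det M(w)}\,|v|_w$.
3. *$F$ is a diffeomorphism of $\mathbb R^N$, and $M(w)$ and $M(w)^{-1}$ are bounded on $\Delta$.*

**Proof.** Write $\Sigma=\Sigma(w)$, with blocks $\Sigma_x,\Sigma_y$. The matrix $\Gamma=\Sigma^{1/2}\mathbf\Omega\Sigma^{1/2}$ is skew-symmetric, so its nonzero eigenvalues form pairs $\pm\mathrm is_l$. Therefore
$$\det M(w)=\det(I+\epsilon\Gamma)=\prod_l(1+\epsilon^2s_l^2)\ge1+\epsilon^2\sum_ls_l^2.$$
Moreover,
$$\sum_ls_l^2=\tfrac12\mathrm{tr}(\Gamma^{\mathsf T}\Gamma)=\mathrm{tr}(\Sigma_xA\Sigma_yA^{\mathsf T})=C(w).$$
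The last equality follows by writing $\Sigma_x=(I-\mathbf1x^{\mathsf T})^{\mathsf T}\mathrm{diag}(x)(I-\mathbf1x^{\mathsf T})$, and likewise for $y$. This proves Part 1.

Each singular value of $I+\epsilon\Gamma$ equals $1$ or some $\sqrt{1+\epsilon^2s_l^2}$, so it lies in $[1,\sqrt{\det M(w)}]$. Part 2 follows from $\Sigma^{1/2}M(w)=(I+\epsilon\Gamma)\Sigma^{1/2}$.

For Part 3, suppose $F(z)=F(z')$, and let $w=\mathsf G(z)$ and $w'=\mathsf G(z')$. Then $z-z'=-\epsilon\mathbf\Omega(w-w')$, so
$$0=\langle w-w',z-z'\rangle=\sum_i(w_i-w_i')(\ln w_i-\ln w_i').$$
This forces $w=w'$, and hence $z=z'$. By Part 1, $F$ is a local diffeomorphism, so its image is open. By (2), $F$ is proper, so its image is closed. Thus $F$ is onto. The bounds follow from Part 1 and the compactness of $\Delta$. ∎

Let $J_T(z^0)=\det DF^T(z^0)=\prod_{t<T}\det M(w^t)$. It is nondecreasing in $T$. Since $0\le C\le1$, concavity of the logarithm gives
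$$\ln(1+\epsilon^2)\sum_{t<T}C(w^t)\le\ln J_T.\tag{7}$$

## 3 Unavoidability of MWU in Zero-Sum Games

In [7], an open set $U\subset\mathrm{int}(\Delta)$ is called *uncontrollable* if $\inf_UC>0$. It is shown there, also for general-sum games, that for small $\epsilon$ a dense set of trajectories leaves $U$ at least once. In zero-sum games we can bound the total time spent in $U$.

**Theorem 4.** *Let $(A,-A)$ be any zero-sum game, and let $\epsilon>0$.*

*(a) From almost every starting point, $\sum_{t<T}C(w^t)=O(\ln T)$.*

*(b) There is a set $Z\subset\mathrm{int}(\Delta)$ with $\dim_HZ\le d-2$ such that, from every starting point outside $Z$,*
$$\sum_{t<T}C(w^t)=O\big(T^{1-1/(4d)}\big).$$
*If the game is regular, this sum is also $O(E_T+\ln T)$.*

Dividing by $\inf_UC$ gives the same bounds for the number of rounds spent in any uncontrollable set $U$.

### 3.1 Proof of Theorem 4(a)

Let $Q$ be a unit cube in the dual space. By Lemma 3 and (2),
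$$\int_QJ_T(z)\,\mathrm dz=\mathrm{vol}(F^T(Q))\le(1+2\epsilon T)^N.$$
By Markov's inequality, $\{z\in Q:J_T(z)>T^{N+1}\}$ has volume $O(1/T)$. These volumes are summable over the powers of two. By the Borel–Cantelli lemma and the monotonicity of $J_T$, almost every $z\in Q$ satisfies $J_T(z)\le(2T)^{N+1}$ for all large $T$. Countably many cubes cover $\mathbb R^N$, and (7) completes the proof. ∎

### 3.2 Proof of Theorem 4(b)

Lemma 3(2) cannot simply be iterated, because its seminorm changes with time and degenerates near the boundary. The next definition measures the resulting loss.

**Definition 5.** The *distortion* of a trajectory segment $z^a,\dots,z^b$ is the least $\phi\ge0$ such that the matrix $B=DF^{b-a}(z^a)$ satisfies
$$e^{-\phi}\|v\|\le\|Bv\|\le e^{\phi}\sqrt{\det B}\,\|v\|\qquad\text{for all }v.$$
Let $\Phi_T(z^0)$ be the maximum of $\ln T$ and the distortions of all segments with $0\le a\le b\le T$.

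**Lemma 6.** *In every zero-sum game, $\Phi_T=O(T^{1-1/(4d)})$ uniformly. In a regular game, $\Phi_T=O(E_T+\ln T)$ uniformly.*

The proof is in Appendix B. The key lemma says that the logarithm of the volume factor exceeds the order of the distortion only on a set of codimension two.

**Lemma 7.** *The set $\widetilde Z=\{z\in\mathbb R^N:\limsup_T\ \ln J_T(z)/\Phi_T(z)=\infty\}$ has Hausdorff dimension at most $N-2$.*

We write $\sigma_1\ge\dots\ge\sigma_N$ for singular values, and use the following published result.

**Theorem 8** (Yomdin [16]; see also [17, Chapter 9]). *Let $s\ge2$ be an integer. Let $f$ be a $C^s$ map from the closed unit ball of $\mathbb R^N$ to $\mathbb R^N$, with derivatives of order $s$ bounded by $K$. Let $\lambda_1\ge\dots\ge\lambda_N>0$ and $0<\rho\le K$. The image under $f$ of $\{\xi:\sigma_i(Df(\xi))\le\lambda_i\text{ for all }i\}$ can be covered by at most*
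$$c(N,s)\sum_{i=0}^N\lambda_1\cdots\lambda_i\,\rho^{-i}\,(K/\rho)^{(N-i)/s}$$
*balls of radius $\rho$.*

Suppose also that $\|Df\|\le K$ and $\rho\le1\le K$. Take $\lambda_1=\dots=\lambda_{N-2}=K$ and $\lambda_{N-1}=\lambda_N=\rho$. Then
$$f\big(\{\sigma_{N-1}(Df)\le\rho\}\big)\ \text{ is covered by }\ c(N,s,K)\,\rho^{-(N-2)-N/s}\ \text{ balls of radius }\rho.\tag{8}$$

**Proof of Lemma 7.** Fix a unit cube $Q$ and an integer $s\ge2$. Constants in this proof depend only on $A$, $\epsilon$ and $s$. For integers $h\ge1$ and $2\le T\le e^h$, put $\rho_h=e^{-5sh}$ and
$$Y_{h,T}=\{z\in Q:\ \Phi_T(z)\le h,\ \ \sigma_2(DF^T(z))\ge1/\rho_h\},\qquad Y_h=\bigcup_{2\le T\le e^h}Y_{h,T}.$$

**Step 1: every $z\in\widetilde Z\cap Q$ lies in infinitely many $Y_h$.** Given $T$, let $h=\lceil\Phi_T(z)\rceil\ge\ln T$. The singular values of $DF^T(z)$ satisfy $J_T\le\sigma_1\sigma_2^{N-1}$ and $\sigma_1\le e^h\sqrt{J_T}$. Hence
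$$(N-1)\ln\sigma_2\ge\tfrac12\ln J_T-h.$$
As $z\in\widetilde Z$, this gives $\ln\sigma_2\ge5sh$ for infinitely many $T$. The corresponding values of $h$ are unbounded.

**Step 2: the backward map is controlled on small balls.** On the complex strip $\max_i|\mathrm{Im}\,z_i|<1$, the map $\mathsf G$ is holomorphic and its coordinates are bounded by $1/\cos1$. So $F$ has bounded first and second derivatives on the strip of half this width. At real points, $(DF)^{-1}$ is bounded.

The inverse function theorem therefore gives constants $0<\eta\le1\le K_0$ with the following property. Around every real point $u$, the map $F^{-1}$ extends holomorphically to the complex ball of radius $\eta$, and on this ball
$$\|F^{-1}(u+v)-F^{-1}(u)-D(F^{-1})(u)\,v\|\le K_0\|v\|^2.$$

Let $z^0\in Y_{h,T}$, and put $\Lambda=e^h$ and $r=\eta/(4K_0T\Lambda^2)$. Iterate $F^{-1}$ from a complex point $z^T+v_0$ with $\|v_0\|\le r$, and write the $t$-th iterate as $z^{T-t}+v_t$. Along every segment of $z^0,\dots,z^T$, the inverse Jacobian has norm at most $\Lambda$. Thus, as long as the earlier deviations are smaller than $\eta$,
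$$\|v_t\|\le\Lambda\|v_0\|+\Lambda K_0\sum_{\tau<t}\|v_\tau\|^2.$$
Since $T\Lambda K_0(2\Lambda r)^2\le\Lambda r$, induction gives $\|v_t\|\le2\Lambda r<\eta$ for all $t\le T$.

Consequently, $f(\xi)=F^{-T}(z^T+r\xi/2)$ is holomorphic on the complex ball $\|\xi\|<2$, and there $\|f-z^0\|\le1$. By Cauchy's estimates, its derivatives of orders $1,\dots,s$ on the real unit ball are bounded by a constant depending only on $N$ and $s$.

**Step 3: covering.** The set $F^T(Y_{h,T})$ lies in a cube of side $1+2\epsilon T$. It can therefore be covered by $O((T/r)^N)=O(e^{4Nh})$ balls of radius $r/2$ centred in the set. Each ball has a map $f$ as in Step 2. If $f(\xi)\in Y_{h,T}$, then
$$\sigma_{N-1}(Df(\xi))=\frac{r/2}{\sigma_2(DF^T(f(\xi)))}\le\rho_h.$$
Apply (8) to each ball and take the union over $T\le e^h$. This covers $Y_h$ by
$$O\big(e^{(4N+1)h}\rho_h^{-(N-2)-N/s}\big)$$
balls of radius $\rho_h$.

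Let $\beta=N-2+2N/s$. The sum of the $\beta$-th powers of these radii is
$$O\big(e^{(4N+1)h}\rho_h^{N/s}\big)=O\big(e^{-(N-1)h}\big),$$
which is summable in $h$. By Step 1, $\widetilde Z\cap Q\subset\bigcup_{h\ge h_0}Y_h$ for every $h_0$. So $\widetilde Z\cap Q$ has zero $\beta$-dimensional Hausdorff measure. Let $s\to\infty$ and take a countable union of cubes. ∎

**Proof of Theorem 4(b).** Both $J_T(z)$ and $\Phi_T(z)$ depend only on $\mathsf G(z)$. Hence $\widetilde Z=\mathsf G^{-1}(Z)$ for a set $Z\subset\mathrm{int}(\Delta)$. By Lemma 7 and (3), $\dim_HZ\le N-4=d-2$. Outside $Z$ we have $\ln J_T=O(\Phi_T)$. Now apply (7) and Lemma 6. ∎

## 4 Extremism of MWU in Zero-Sum Games

**Definition 9.** For $0<\delta<1/2$, the *extremal domain* of [7] is
$$\mathcal X_\delta=\{(x,y)\in\Delta:\ \max_jx_j\ge1-\delta\ \text{ and }\ \max_ky_k\ge1-\delta\}.$$
Let $\mathrm{Mix}_\delta(T)=\#\{t<T:w^t\notin\mathcal X_\delta\}$. We call a starting point *typical* if $\sum_{t<T}C(w^t)=O(E_T+\ln T)$.

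From now on, $Z$ is the set given by Theorem 4. By that theorem, almost every starting point is typical in every game. In a regular game, every starting point outside $Z$ is typical.

**Theorem 10.** *Let $(A,-A)$ be tie-free, and let $\epsilon>0$ be arbitrary. For every starting point outside the set $Z$, which has Hausdorff dimension at most $d-2$, there is a constant $K$ such that*
$$\mathrm{Mix}_\delta(T)\le K\,\ln(1/\delta)\;T^{1-1/(4d)}\qquad\text{for all }T\ge2\text{ and }0<\delta<1/2.$$
*For every typical starting point, the same bound holds with exponent $1-1/d$.*

**Theorem 11.** *Suppose in addition that the game has no pure Nash equilibrium, and fix*
$$0<\delta<\delta_*:=\min\{\alpha/4,\ (1+e^{2\epsilon})^{-1}\}.$$
*Then, as $T\to\infty$:*

*(a) from every starting point, $\mathrm{Mix}_\delta(T)=\Omega(\sqrt T)$;*

*(b) from every typical starting point, $\mathrm{Mix}_\delta(T)=\Theta(\mathrm{Reg}(T))$.*

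Under these hypotheses, every trajectory starting outside $Z$ enters and leaves $\mathcal X_\delta$ infinitely often. The assumptions of [7, Theorem 10] exclude pure equilibria and imply $\delta<\delta_*$. So both extremism theorems of [7] follow, as does the separate theorem there for Rock-Paper-Scissors.

The constant in Theorem 10 does not depend on $\delta$, so $\delta$ may shrink with $T$. For a typical starting point and any $0<\gamma<1/d$, all but $o(T)$ of the first $T$ rounds are extremal with threshold $\exp(-T^\gamma)$.

The dimension bound also has a simple geometric consequence. The projection of $Z$ to any hyperplane has measure zero in that hyperplane. Hence, in every direction, almost every line of starting points contains no exception at all.

Condition (B) cannot simply be dropped, even when (A) holds; Appendix A gives an example. In games with ties, it is still true that the *payoff* becomes deterministic.

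**Proposition 12.** *In every zero-sum game and for every $\epsilon>0$, we have $\sum_{t<T}V(w^t)=O(T^{1-1/(4d)})$ from every starting point outside $Z$. From every typical starting point, this sum is $O(E_T+\ln T)=O(T^{1-1/d})$.*

**Proof.** By (1) and Lemma 2(1), $\sum_{t<T}V(w^t)=O(E_T)+\sum_{t<T}C(w^t)$. Apply Lemma 2(2), together with Theorem 4(b) or the definition of a typical point. ∎

### 4.1 Proof of Theorem 10

A *$\delta$-run* is a maximal interval of times in $\{0,\dots,T-1\}$ during which $w^t\in\mathcal X_\delta$. There are at most $\mathrm{Mix}_\delta(T)+1$ of them.

**Lemma 13.** *Let the game be tie-free, let $\delta<\delta_*$, and put $c=\epsilon(\alpha-4\delta)$. In a $\delta$-run $[a,b]$:*

1. *The pair $(j,k)$ with $x_j^t,y_k^t\ge1-\delta$ does not change.*
2. *Every other strategy $i$ satisfies $w_i^t\le e^{-c\min\{t-a,\,b-t\}}$.*
3. *If $i$ is a strictly profitable deviation from $(j,k)$, then $w_i^a\le e^{-c(b-a)}$.*

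**Proof.** By (2), a probability of at most $\delta$ grows in one step to at most $e^{2\epsilon}\delta<1-\delta$. This gives Part 1.

Let $i\ne j$ be a strategy of Player 1; Player 2 is symmetric. During the run, $[Ay^t]_i-[Ay^t]_j$ is within $4\delta$ of $A_{ik}-A_{jk}$. If $A_{ik}>A_{jk}$, every step therefore multiplies $x_i^t/x_j^t$ by at least $e^c$. Otherwise, every step multiplies it by at most $e^{-c}$. Since $x_i^t\le x_i^t/x_j^t\le1$ throughout the run, we get $x_i^t\le e^{-c(b-t)}$ in the first case and $x_i^t\le e^{-c(t-a)}$ in the second. ∎

**Proof of Theorem 10.**

**Step 1: a fixed threshold.** By the law of total variance, conditioning on the column,
$$V(w)\ge\sum_ky_k\cdot\frac12\sum_{j,j'}x_jx_{j'}(A_{jk}-A_{j'k})^2\ge\frac{\alpha^2}2\Big(1-\sum_jx_j^2\Big)\ge\frac{\alpha^2}2\big(1-\max_jx_j\big).$$
The same holds for $y$. Thus $V\ge\alpha^2\delta/2$ outside $\mathcal X_\delta$, and
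$$\mathrm{Mix}_\delta(T)\le\frac2{\alpha^2\delta}\sum_{t<T}V(w^t).\tag{9}$$

**Step 2: all thresholds.** Fix $\delta_0=\delta_*/2$, and let $c$ be the corresponding constant in Lemma 13. Consider a time in a $\delta_0$-run at distance at least $c^{-1}\ln(N/\delta)$ from both ends. By Lemma 13(2), the profile at this time lies in $\mathcal X_\delta$. Hence, for all $\delta<1/2$,
$$\mathrm{Mix}_\delta(T)\le\mathrm{Mix}_{\delta_0}(T)+2\big(\mathrm{Mix}_{\delta_0}(T)+1\big)\big\lceil c^{-1}\ln(N/\delta)\big\rceil.$$
Apply (9) with threshold $\delta_0$, and then Proposition 12. ∎

### 4.2 Proof of Theorem 11

Fix the starting point, and write $R=\mathrm{Mix}_\delta(T)+1$.

**Step 1: each run gains bounded energy.** In a run with pair $(j,k)$, we have $W(w^t)\le4(1-x_j^t)+4(1-y_k^t)$. By Lemma 13(2) and Lemma 2(1), the run gains energy $O(1)$. Each round outside the runs also gains $O(1)$. Therefore
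$$E_T=O(R).\tag{10}$$

**Step 2: each run has length $O(E_T+1)$.** Let $w^*=(x^*,y^*)$ be a Nash equilibrium, with value $v^*$. We have
$$\langle w^*,z^{t+1}-z^t\rangle=\epsilon\big((x^*)^{\mathsf T}Ay^t-(x^t)^{\mathsf T}Ay^*\big)\ge0.$$
So (5) gives $\sum_iw_i^*\ln(1/w_i^t)\le E_T+O(1)$ for all $t\le T$. Every strategy $i$ in the support of $w^*$ thus satisfies $\ln(1/w_i^t)=O(E_T+1)$.

Every pure profile $(j,k)$ has a strictly profitable deviation in this support. Otherwise we would have
$$v^*\le\sum_{j'}x^*_{j'}A_{j'k}\le A_{jk}\le\sum_{k'}y^*_{k'}A_{jk'}\le v^*,$$
with the two middle inequalities holding term by term. Equality throughout, in a tie-free game, would force $w^*$ to be the pure profile $(j,k)$. This is excluded. Lemma 13(3) now gives the bound on the length.

**Step 3: conclusion.** Steps 1 and 2 give $T\le R+R\cdot O(E_T+1)=O(R^2)$, which is (a).

For a typical starting point, (9) and Proposition 12 give $R=O(E_T+\ln T)$. By (a), $\ln T=o(R)$, so $R=O(E_T)$. Together with (10) and (6), this proves (b). ∎

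## 5 Tightness of the Extremism Theorems

**Theorem 14.** *For all $n,m\ge2$, there is a nonempty open set of regular $n\times m$ games without pure equilibria for which the following hold at every $\epsilon>0$.*

*(a) The starting points whose trajectories never enter $\mathcal X_{1/4}$ form a set of Hausdorff dimension exactly $d-2$.*

*(b) From every starting point outside $Z$, $\mathrm{Mix}_\delta(T)=\Theta(\sqrt T)$ for every $\delta<\delta_*$.*

**Proof.** Consider the matrix
$$A^\circ_{jk}=\begin{cases}(-1)^{j+k}/4,&j,k\le2,\\-1/2,&j>2,\ k\le2,\\1/2,&j\le2,\ k>2,\\0,&j,k>2.\end{cases}$$
Take a nonempty open set of regular games close to $A^\circ$. In each of them, all strategies beyond a player's first two are strictly dominated by her first. The unique equilibrium $w^*$ puts probability close to $1/2$ on each of the four remaining strategies.

(a) By Lemma 16 in Appendix B, $w^*$ is a hyperbolic fixed point of $P$. Two eigenvalues lie outside the unit circle, and their subspace is the plane on which the $d-2$ dominated coordinates vanish. The other $d-2$ eigenvalues lie in $(0,1)$.

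By the stable manifold theorem [11, Section 6.2], there is a smooth $(d-2)$-dimensional manifold through $w^*$, transverse to this plane, whose trajectories stay near $w^*$ and converge to it. Near $w^*$ it is a graph over the dominated coordinates. The part where all these coordinates are positive lies in $\mathrm{int}(\Delta)$ and has dimension $d-2$. When $d=2$, this part is the point $w^*$. Its trajectories never enter $\mathcal X_{1/4}$. Theorem 10 gives the matching upper bound on the dimension.

(b) The probabilities of dominated strategies decay exponentially. So for large $T$, only four strategies have probability above $1/T$ between times $\lceil\sqrt T\rceil$ and $T$. By Lemma 15 in Appendix A, this segment gains energy $O(\sqrt T)$. The earlier rounds also gain $O(\sqrt T)$. Now apply (6) and Theorem 11. ∎

Thus the dimension bound in Theorem 10 and the lower bound in Theorem 11(a) are both optimal. We do not claim that the exponent $1-1/d$ is optimal for $d>2$. By Theorem 11(b), finding the true exponent for typical starting points is equivalent to finding their regret.

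## A Examples and Proofs for Sections 2 and 4

**Generic games are regular.** For a set $I$ of rows and a set $J$ of columns with $|I|=|J|+1\ge2$, subtract the first row of $A_{I,J}$ from the other rows and delete it. Require the resulting square matrix to be nonsingular. Impose the same requirement with rows and columns exchanged. These conditions exclude only the zeros of finitely many nonzero polynomials.

Under them, a mixed strategy with support of size $h$ gives equal payoffs to at most $h$ of the opponent's strategies. At a rest point with supports $I,J$, let $I'\supseteq I$ and $J'\supseteq J$ consist of all strategies that earn the same payoff as those in use. Then $|I'|\le|J|\le|J'|\le|I|\le|I'|$. So $I'=I$ and $J'=J$.

**Rock-Paper-Scissors is regular.** The game is tie-free. So at a rest point where one player is pure, both are pure, and the condition holds. Any other violation would make a player with an unused strategy indifferent among all three strategies. This forces her opponent to play uniformly. The opponent then uses, and so is indifferent among, all three strategies. This forces the first player to play uniformly too, a contradiction.

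**Ties can prevent extremism.** The matrix $A=\left[\begin{smallmatrix}0&1/2\\0&1\end{smallmatrix}\right]$ satisfies (A). In every round, $q_2-q_1$ decreases by at least $\epsilon/2$, so $\sum_ty_2^t<\infty$. The difference $p_2-p_1$ increases by $\epsilon y_2^t/2$, so it has a finite limit. Thus $x^t$ converges to a fully mixed strategy from every starting point.

**Proof of Lemma 2(1).** Expand $H$ along the segment from $z^t$ to $z^{t+1}$. The first-order term $\epsilon\langle w^t,\mathbf\Omega w^t\rangle$ vanishes, which reflects the Hamiltonian structure described in [1]. Hence
$$g_t=\epsilon^2\int_0^1(1-\tau)\,|\mathbf\Omega w^t|^2_{\mathsf G(z^t+\tau\epsilon\mathbf\Omega w^t)}\,\mathrm d\tau.$$
On the segment, every probability is within a factor $e^{2\epsilon}$ of its value in $w^t$. The claim follows from the minimum formula in (4). ∎

For Part 2, call a segment of $L\ge1$ steps *$h$-sparse* if at most $h$ strategies, counting both players, have probability above $1/L$ at some time in it, endpoints included. Every segment is $N$-sparse. So Lemma 2(2) is the case $h=N$ of the following lemma, whose proof follows the scheme of [14, 15].

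**Lemma 15.** *For $3\le h\le N$, an $h$-sparse segment of $L$ steps gains energy $O(L^{1-1/(h-2)})$, uniformly.*

**Proof.** Write the segment as $z^0,\dots,z^L$. Each step gains between $0$ and $2\epsilon$, so we may assume $L>N$. Let $S$ be the set of strategies that exceed $1/L$ at some time. It contains a strategy of each player. We use induction on $h$.

Let $h=3$. One player has only one strategy in $S$. By symmetry, suppose it is strategy $k$ of Player 2. Then $\|y^t-\mathbf e_k\|_1\le2N/L$ throughout. By convexity of $H$,
$$g_t\le\langle w^{t+1},z^{t+1}-z^t\rangle=\epsilon\big((x^{t+1})^{\mathsf T}Ay^t-(x^t)^{\mathsf T}Ay^{t+1}\big)=\epsilon(x^{t+1}-x^t)^{\mathsf T}A\mathbf e_k+O(1/L).$$
The sum over $t<L$ telescopes to $O(1)$.

Now let $h\ge4$, and put $\ell=\lceil L^{(h-3)/(h-2)}\rceil\le L$. Cut the segment into $\lfloor L/\ell\rfloor$ blocks of $\ell$ steps, followed by a remainder that gains $O(\ell)$. Call a block *full* if every strategy in $S$ exceeds $1/\ell$ at some time in it. A block that is not full is $(h-1)$-sparse. By induction, all such blocks together gain
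$$O\big((L/\ell)\,\ell^{1-1/(h-3)}\big)=O\big(L^{1-1/(h-2)}\big).$$

If there is a full block, let $b$ be the final time of the last one, and let $\bar w=b^{-1}\sum_{t<b}w^t$. The vector $z^b-z^0=\epsilon b\,\mathbf\Omega\bar w$ is orthogonal to $\bar w$. So (5) gives
$$H(z^b)-H(z^0)=\sum_i\bar w_i\ln(w_i^0/w_i^b).$$
For $i\in S$, fullness and (2) bound the logarithm above by $\ln\ell+2\epsilon\ell$. For $i\notin S$, we have $\bar w_i\le1/L$, and the logarithm is at most $2\epsilon L$. Thus the gain up to time $b$, which includes all full blocks, is $O(\ell)$. ∎

## B Distortion Analysis of MWU

We prove the two statements of Lemma 6 in turn. All bounds in this appendix are uniform.

### B.1 General Zero-Sum Games

Consider a segment of $L\ge1$ steps, with times renumbered $0,\dots,L$. Let $\mu=L^{-1/(4d)}$, and define the norms
$$\|v\|_{(t)}=|v|_{w^t}+\mu\|v\|.$$
By (4), $\mu\|v\|\le\|v\|_{(t)}\le2\|v\|$.

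**Step 1: applying the Jacobian.** Let $v'=M(w^t)v$ and $\kappa=\epsilon\|\mathbf\Omega\|$. Since $\|\Sigma(w^t)^{1/2}\|\le1$, Lemma 3(2) gives
$$\|v'-v\|\le\kappa|v|_{w^t}\le\kappa|v'|_{w^t}.$$
Combining this with Lemma 3(2) once more, we get
$$(1+\mu\kappa)^{-1}\|v\|_{(t)}\le\|v'\|_{(t)}\le(1+\mu\kappa)\sqrt{\det M(w^t)}\;\|v\|_{(t)}.$$

**Step 2: changing the norm.** Use (5) with $u=w^t$, and then the inequality $\ln\theta\le\theta-1$. This gives
$$g_t=-2\sum_iw_i^t\ln\sqrt{w_i^{t+1}/w_i^t}\ \ge\ \sum_i\Big(\sqrt{w_i^{t+1}}-\sqrt{w_i^t}\Big)^2.$$
The minimizer $c$ in (4) satisfies $|v_i-c_i|\le2\|v\|$. Insert the minimizer for either of $w^t,w^{t+1}$ into the formula for the other. The triangle inequality gives
$$\big|\,|v|_{w^{t+1}}-|v|_{w^t}\big|\le2\sqrt{g_t}\,\|v\|.$$
Hence the norms $\|\cdot\|_{(t)}$ and $\|\cdot\|_{(t+1)}$ are within a factor $1+2\sqrt{g_t}/\mu$ of each other.

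**Step 3: summing.** By Steps 1 and 2, the distortion is at most
$$\ln\frac2\mu+\mu\kappa L+\frac2\mu\sum_{t<L}\sqrt{g_t}.$$
By Cauchy–Schwarz and Lemma 2(2), $\sum_{t<L}\sqrt{g_t}\le\sqrt{LE_L}=O(L^{1-1/(2d)})$. So the distortion is $O(L^{1-1/(4d)})$, which proves the first statement. ∎

### B.2 Regular Games

**Lemma 16.** *Let $w^*$ be a rest point of a regular game, with support $S$. Let $U$ be the space of vectors supported on $S$ whose coordinates sum to zero for each player.*

1. *The derivative $DP(w^*)$ preserves $U$, and its eigenvalues on $U$ have modulus greater than $1$. Its remaining eigenvalues are $e^{\epsilon\gamma_i}$ for $i\notin S$, where $\gamma_i\ne0$ is the payoff of $i$ minus the payoff of its owner at $w^*$. In particular, $w^*$ is hyperbolic.*
2. *There is a norm $\|\cdot\|_*$ on $\mathbb R^N$ such that $\|v\|_*\le\|M(w^*)v\|_*\le\sqrt{\det M(w^*)}\,\|v\|_*$ for all $v$.*

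**Proof.** Write $\Sigma=\Sigma(w^*)$. Its range is $U$. Its kernel consists of the vectors that are constant on each player's part of $S$. We claim that
$$u\in U\ \text{ and }\ \mathbf\Omega u\in\ker\Sigma\quad\Longrightarrow\quad u=0.\tag{11}$$
Suppose that $u\ne0$. At every point $w^*+\tau u$, each player is indifferent among her strategies in $S$. Take the largest $\tau$ for which this point lies in $\Delta$. It is a rest point at which some strategy of $S$ is unused, contradicting regularity.

For Part 1, $P$ multiplies a coordinate $w_i$ with $i\notin S$ by a smooth function whose value at $w^*$ is $e^{\epsilon\gamma_i}$. So $DP(w^*)$ preserves $U$ and acts diagonally on the quotient, with these eigenvalues.

On $U$, differentiation gives $DP(w^*)=I+\epsilon\Sigma\mathbf\Omega$. Through $\Sigma^{1/2}$, this is conjugate to the restriction of $I+\epsilon\Gamma$ to $U$, where $\Gamma=\Sigma^{1/2}\mathbf\Omega\Sigma^{1/2}$. By (11), the skew-symmetric map $\Gamma$ is invertible on $U$. The eigenvalues on $U$ therefore have the form $1\pm\mathrm i\epsilon s$ with $s\ne0$.

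For Part 2, (11) and a dimension count give $\mathbb R^N=\ker\Sigma\oplus\mathbf\Omega U$. Let $\pi$ be the projection onto $\ker\Sigma$ along $\mathbf\Omega U$. Since $M(w^*)v-v\in\mathbf\Omega U$, we have $\pi M(w^*)=\pi$. By Lemma 3(2), the norm $\|v\|_*=|v|_{w^*}+\|\pi v\|$ has the required property. ∎

**Proof of the second statement of Lemma 6.** Hyperbolic fixed points are isolated, and the set of rest points is compact. So there are finitely many rest points. Choose disjoint open neighbourhoods of them, small enough for the estimates below, and such that $P$ maps no point of one neighbourhood into another. A *visit* is a maximal interval of times, within the segment under consideration, spent in one neighbourhood.

**Step 1: during a visit to $w^*$, $\sum_t\|w^t-w^*\|=O(1)$.** Choose $c>0$ and norms on the unstable and stable subspaces of $DP(w^*)$ so that this map multiplies lengths by at least $1+3c$ on the first and by at most $1-3c$ on the second. Let $\xi_t$ and $\zeta_t$ be the lengths of the two components of $w^t-w^*$.

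In a small neighbourhood, the nonlinear part of $P$ changes each length by at most $c(\xi_t+\zeta_t)$. Hence, at every time of the visit,
$$(\xi_{t+1}-\zeta_{t+1})-(\xi_t-\zeta_t)\ge c(\xi_t+\zeta_t).$$
The left side telescopes to a bounded quantity.

**Step 2: each visit has distortion $O(1)$.** The functions $M(w)$ and $\det M(w)\ge1$ are Lipschitz on $\Delta$. By Lemma 16(2), there is a constant $K$ such that, for $w$ near $w^*$,
$$e^{-K\|w-w^*\|}\|v\|_*\le\|M(w)v\|_*\le e^{K\|w-w^*\|}\sqrt{\det M(w)}\,\|v\|_*.$$
Multiply these bounds over the visit and use Step 1. Passing between $\|\cdot\|_*$ and $\|\cdot\|$ at the two ends costs a constant factor.

**Step 3: counting visits.** Outside the neighbourhoods, $W$ is bounded below by a positive constant. By Lemma 2(1), only $O(E_T)$ of the first $T$ rounds are spent there. So a segment within $[0,T]$ consists of $O(E_T+1)$ visits and $O(E_T)$ single steps.

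A single step has distortion $O(1)$ by Lemma 3(3), and distortion is subadditive under concatenation. The segment therefore has distortion $O(E_T+1)$, which gives $\Phi_T=O(E_T+\ln T)$. ∎
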